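# Doubly Robust Inference Under Network Confounding Beyond the Product Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exposure effects in a single observed network with interference in both outcomes and selection. Existing normal approximations require the product of two first-stage estimation errors to be $o_p(n^{-1/2})$. We construct a doubly robust estimator that needs neither this condition nor stochastic equicontinuity. We assume overlap, $q>2$ moments, and conditionally independent unobservables whose influence decays like neighborhood size to the power $-a$, where $a\ge q/(2q-4)$. Suppose $k$ network features with leverage of order $k/n$ linearly approximate the outcome regression and inverse propensity score at rates $k^{-\beta_\mu}$ and $k^{-\beta_w}$. For suitable $k$ and nondegenerate variance, the estimator is asymptotically normal, with the variance of the oracle doubly robust estimator, whenever
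$$\beta_\mu+\beta_w>\frac12+\frac1{4a}.$$
When the inequality is strictly reversed, no estimator is uniformly root-$n$ consistent, even on a ring. On the ring we determine the minimax rate up to logarithms and show that the product-rate condition can hold uniformly only if $\beta_\mu\beta_w>1/4$, a strictly stronger requirement.

**JEL codes:** C14, C31, C45

**Keywords:** causal inference, network interference, double robustness, minimax rates, graph neural networks

## 1 Introduction

When peers influence both treatment take-up and outcomes, a unit's entire network position is a confounder. Leung and Loupos (2024), henceforth LL, adjust for it with a doubly robust estimator whose nuisance functions are fitted by graph neural networks (GNNs). Their Theorem 1 establishes asymptotic normality under approximate neighborhood interference (ANI). It takes as given that the two first-stage root-mean-square errors have product $o_p(n^{-1/2})$ and that a stochastic equicontinuity condition holds.

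Functions of network position are hard to estimate, so the first requirement is demanding. With independent data it is known to be unnecessary: sample splitting or higher-order corrections can replace estimation errors by the much smaller approximation errors. These methods rely on independence between distinct observations. Under ANI, any two connected units may be dependent, and in a small-world network two large subsamples cannot be placed far apart. This paper asks how much of the gain survives.

### 1.1 Contributions

Our first result, Theorem 1, obtains the limit distribution of LL for their estimand, using a new estimator and no assumption on estimation errors. Suppose $k$ features with leverage of order $k/n$ approximate the nuisance functions with errors $\epsilon_\mu$ and $\epsilon_w$. Under the moment, overlap and decay conditions of §2, the leading remainder terms in the root-$n$ regime are, up to logarithms,
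$$\epsilon_\mu\epsilon_w+(k/n)^{a+1/2}.$$
Hence $k$ may be almost as large as $n^{2a/(2a+1)}$. The result covers networks with exponential neighborhood growth and places no functional form restriction on the exposure mapping. Theorem 2 supplies a consistent variance estimator.

The estimator trains on sparse random sets of mutually distant units and averages over these sets. This makes it a polynomial in the data in which every monomial involves only distant units. We show that, after a localization step, such polynomials obey essentially the same variance bounds as under independence.

Our second result, Theorem 3, shows on a ring that the tradeoff between the two remainder terms is unavoidable. If $\epsilon_h$ is of order $k^{-\beta_h}$, the minimax rate there is $n^{-1/2}+n^{-\varrho}$ up to logarithms, where
$$\frac1\varrho=\frac1{\beta_\mu+\beta_w}+\frac1{a+1/2}.\tag{1}$$
The threshold in the abstract is the condition $\varrho>1/2$. It arises because weak long-range interference can generate exactly the same data distribution as fine-scale confounding. With equal exponents, the product rate needs $\beta_h>1/2$, whereas we need $\beta_h>1/4+1/(8a)$.

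Our assumptions are not nested with those of LL. We require linear approximation by features, which may be learned under the conditions of §5.2. We also measure network growth by the largest neighborhood, whereas LL use averages.

### 1.2 Related Literature

ANI is due to Leung (2022). Several papers study first-stage conditions of the kind imposed by LL. Wang et al. (2024) derive GNN convergence rates under a dependency graph. Cao and Leung (2025) obtain stochastic equicontinuity from stability of the learner. Emmenegger et al. (2025) and, for experiments, Yu et al. (2026) cross-fit after excluding neighbors of the evaluation sample, an idea we use. Wu and Xiao (2026) extend LL to mediation under product-rate and equicontinuity conditions. To our knowledge, no earlier result removes the product-rate condition under ANI with an unknown propensity score or identifies the tradeoff (1).

For independent data, the threshold $\beta_\mu+\beta_w>1/2$ goes back to Robins et al. (2008, 2009); see also Liu et al. (2017) and Zhang et al. (2026). It is the limit of ours as $a\to\infty$. Training the two nuisance functions on separate samples is due to Newey and Robins (2018) and is developed by McGrath and Mukherjee (2022) and McClean et al. (2024).

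We borrow several other ideas. Polynomials in distinct observations are a standard way to remove nonlinearity bias (Kong and Valiant, 2018; Chang and Kuchibhotla, 2026). Our update for the inverse propensity score is a gradient step for Riesz regression (Chernozhukov et al., 2021). The gain from averaging over subsamples rests on the Hoeffding decomposition (Efron and Stein, 1981). Our lower bound uses mixtures of local perturbations, as in Robins et al. (2009), and echoes the confounding of homophily and contagion in Shalizi and Thomas (2011).

The next section defines the model and estimator. We give the asymptotic theory in §3, the lower bound in §4, and constructions of features in §5. Section 6 concludes, and the appendix contains the proofs.

Let $\ell(i,j)$ be path distance in the undirected network $\mathbf A$ and $\mathcal N(i,s)=\{j:\ell(i,j)\le s\}$. We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|_s$ for the $L^s$ norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Constants $c,C>0$ depend only on the constants in the assumptions, and $n$ is sufficiently large. **The notation $x\lesssim y$ means $x\le C(\log n)^Cy$.**

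## 2 Setup

As in LL, outcomes, treatments and exposures of units $i=1,\dots,n$ are
$$Y_i=g_n(i,\mathbf D,\mathbf X,\mathbf A,\boldsymbol\varepsilon),\qquad D_i=h_n(i,\mathbf X,\mathbf A,\boldsymbol\nu),\qquad T_i=f_n(i,\mathbf D,\mathbf A).$$
We condition on the covariates $\mathbf X$ and network $\mathbf A$ throughout.

### 2.1 Estimand

Fix a subpopulation $\mathcal M$ of size $m$ and exposure values $t,t'$. Let $p_t(i)=P(T_i=t)$, $w_t(i)=1/p_t(i)$ and $\mu_t(i)=E[Y_i\mid T_i=t]$. The estimand is
$$\tau=\frac1m\sum_{i\in\mathcal M}\big(\mu_t(i)-\mu_{t'}(i)\big).$$
LL discuss its causal interpretation under unconfoundedness, $\boldsymbol\varepsilon\perp\boldsymbol\nu$. The oracle doubly robust estimator is $\tau^*=\tau+m^{-1}\sum_i\varphi_i$, where
$$\varphi_i=\mathbf 1\{T_i=t\}w_t(i)(Y_i-\mu_t(i))-\mathbf 1\{T_i=t'\}w_{t'}(i)(Y_i-\mu_{t'}(i)).$$
Let $\sigma_n^2=\operatorname{Var}(m^{-1/2}\sum_i\varphi_i)$, the variance in LL's theorem.

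We now suppress $t$. Every assumption and construction applies to both $t$ and $t'$. Write
$$Z_{i1}=\mathbf 1\{T_i=t\},\qquad Z_{i2}=Z_{i1}Y_i.$$
Fix a constant $C_0\ge2$ and let $K_n=C_0(\log n)^{C_0}$.

**Assumption 1 (Moments and Overlap).** For some $q>2$ and $\pi>0$, $\|Y_i\|_q\le C_0$ and $p_i\ge\pi$ for all $i\in\mathcal M$. Also $m\ge n/K_n$.

### 2.2 Interference

Let $\mathcal F_{i,s}$ be generated by $\{(\varepsilon_j,\nu_j):j\in\mathcal N(i,s)\}$, and put $Z^s_{ic}=E[Z_{ic}\mid\mathcal F_{i,s}]$. Define
$$\delta_n(s)=\max_{i\in\mathcal M,\,c\in\{1,2\}}\|Z_{ic}-Z_{ic}^s\|_2,\qquad V_n(s)=\max_{i\le n}|\mathcal N(i,s)|.$$
For $v\ge1$, let $r_n(v)$ be the largest integer $s\in[0,n]$ with $V_n(2s)\le v$.

**Assumption 2 (Decay).** The pairs $(\varepsilon_i,\nu_i)$ are independent across $i$. For some $a\ge q/(2q-4)$,
$$\delta_n(r_n(v))\le K_nv^{-a}\quad\text{for all }v\ge1.$$

In particular $a>1/2$, and every $a>1/2$ is allowed if outcomes have enough moments. This is a mean-square form of ANI. If each $Z_{ic}$ is within $\gamma$ in $L^1$ of an $\mathcal F_{i,s}$-measurable variable, which is the type of bound LL derive, then interpolation gives $\delta_n(s)\le C\gamma^{(q-2)/(2q-2)}$.

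**Example 1.** Suppose $\delta_n(s)\le C\lambda^s$ with $0<\lambda<1$, there is no interference between components, and $V_n(s)\lesssim\Delta^s$ with $\Delta>1$. If $r_n(v)<n$, then $v<V_n(2r_n(v)+2)$. The decay bound therefore holds with $a=\log(1/\lambda)/(2\log\Delta)$. If neighborhoods grow polynomially, it holds for every $a$.

### 2.3 Estimator

The estimator takes features $\phi_i\in\mathbb R^k$ and initial values $\tilde\mu,\tilde w\in\mathbb R^m$, which may be any functions of $(\mathbf X,\mathbf A)$. The initial values may be zero. Let $\Phi$ be the matrix with rows $\phi_i'$, normalized so that $\Phi'\Phi=I$.

**Assumption 3 (Features).** (a) $\max_i|\phi_i|^2\le\kappa$ for a known $\kappa\in[1/m,1]$. (b) For each $h\in\{\mu,w\}$, there is $h^\circ\in\tilde h+\operatorname{span}\Phi$ with $|h-h^\circ|\le\sqrt m\,\epsilon_h$. The entries of $\tilde h$ and $h^\circ$ are bounded in absolute value by $C_0$.

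Part (a) bounds the observable leverages and implies $k\le\kappa m$. We call the features *local* if $\mathcal M$ splits into cells of size at most $C_0/\kappa$ and $\operatorname{span}\Phi$ is a direct sum of spaces, each supported on one cell and containing its indicator. Only our rates below root-$n$ will need locality.

Set
$$J=\lceil\log^2n\rceil,\quad L=\lceil J\kappa m\rceil,\quad\rho=L/m,\quad v=(J^3\kappa)^{-1},\quad b=r_n(v).$$

*Step 1.* Draw $(2J+1)L$ units independently and uniformly from $\mathcal M$, in consecutive batches of size $L$. Discard any draw within distance $2b$ of an earlier draw. Call the remaining batches $S_0,\dots,S_{2J}$ the *folds* and their union $S$. Start again unless
$$\tfrac12I\preceq\rho^{-1}\sum_{j\in S_l}\phi_j\phi_j'\preceq2I\quad\text{for all }l.\tag{2}$$
Let $P_S$ and $E_S$ refer to the resulting random design, which is independent of the data.

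*Step 2.* Put $R_j^\mu=Z_{j2}$ and $R^w_j=1$, so that $ER_j^h=p_jh_j$. Put $S_l^\mu=S_l$ and $S_l^w=S_{J+l}$. Starting from $\hat h_0=\tilde h$, compute
$$\hat h_l=\hat h_{l-1}+\frac1{2\rho}\Phi\sum_{j\in S_l^h}\phi_j\big(R^h_j-Z_{j1}\hat h_{l-1,j}\big),\qquad l=1,\dots,J,\tag{3}$$
and set $\hat h=\hat h_J$.

*Step 3.* Average each unit's doubly robust score over the designs that hold it out:
$$\hat\theta_t=\frac1m\sum_{i\in\mathcal M}E_S\big[\hat\mu_i+\hat w_i(Z_{i2}-Z_{i1}\hat\mu_i)\,\big|\,i\in S_0\big],\qquad\hat\tau=\hat\theta_t-\hat\theta_{t'}.$$

By (2), each score is bounded by $n^C(1+\max_j|Y_j|)$. Together with Lemma A.1, this implies that polynomially many simulated designs compute $\hat\tau$ to within $o_p(n^{-1/2})$.

## 3 Asymptotic Theory

**Theorem 1.** Suppose Assumptions 1–3 hold and $\kappa\le K_n^{-2}J^{-3}$. Let $\chi=0$ if the features are local and $\chi=1$ otherwise.

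(a) We have
$$E|\hat\tau-\tau^*|\lesssim\epsilon_\mu\epsilon_w+\kappa^{a+1/2}\big(1+\chi\sqrt n\,\epsilon_\mu\epsilon_w\big)+\frac{\epsilon_\mu+\epsilon_w+\sqrt\kappa}{\sqrt n}.$$

(b) Suppose also that $\liminf\sigma_n^2>0$ and, for some $c>0$,
$$\epsilon_\mu\epsilon_w+\kappa^{a+1/2}\le n^{-1/2-c},\qquad\epsilon_\mu+\epsilon_w\le n^{-c}.\tag{4}$$
Then $\sqrt m(\hat\tau-\tau)/\sigma_n\to_dN(0,1)$.

To choose the number of features, we specify how quickly the approximation improves.

**Assumption 4 (Approximation Rates).** There are $\beta_\mu,\beta_w>0$ such that, for every $\kappa\in[1/m,1]$, known features and initial values satisfy Assumption 3 with $\epsilon_h=K_n(\kappa m)^{-\beta_h}$.

For example, take a function that is Hölder of order $s$ in $d$ network statistics. Piecewise polynomials on balanced, well-conditioned cubic cells are local features with exponent $s/d$. Section 5.1 treats arbitrary designs. Write $\beta=\beta_\mu+\beta_w$ and define $\varrho$ by (1).

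**Corollary 1.** Under Assumptions 1, 2 and 4, take $\kappa=n^{-\beta/(\beta+a+1/2)}$.

(a) If $\beta>1/2+1/(4a)$ and $\liminf\sigma_n^2>0$, then $\sqrt m(\hat\tau-\tau)/\sigma_n\to_dN(0,1)$.

(b) If the features are local, then $E|\hat\tau-\tau|\lesssim n^{-1/2}+n^{-\varrho}$ for every $\beta$.

For variance estimation, a cruder first stage suffices. Take the features for $\kappa=n^{-3/4}$ and compute
$$\check h=\tilde h+\Phi\hat G^{-1}\sum_{i\in\mathcal M}\phi_i(R_i^h-Z_{i1}\tilde h_i),\qquad\hat G=\sum_{i\in\mathcal M}Z_{i1}\phi_i\phi_i',$$
using a generalized inverse if needed. Clip its entries to $[-\log n,\log n]$, and let $\check\varphi_i$ be $\varphi_i$ evaluated at these estimates. With $u_n=\exp(\sqrt{\log n})$, define the network HAC estimator (Kojevnikov et al., 2021)
$$\hat\sigma^2=\frac1m\sum_{i,j\in\mathcal M}\check\varphi_i\check\varphi_j\mathbf 1\{\ell(i,j)\le2r_n(u_n)\}.$$

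**Theorem 2.** Under Assumptions 1, 2 and 4, $\hat\sigma^2-\sigma_n^2\to_p0$.

The usual confidence interval is therefore asymptotically exact under the conditions of Corollary 1(a).

## 4 Sharpness

Let $n$ be a power of two, $\mathbf A$ the ring, $X_i=i/n$, $\mathcal M=\{1,\dots,n\}$, $T_i=D_i$ and $(t,t')=(1,0)$. Given $\kappa$, use zero initial values and the normalized indicators of the dyadic arcs with length in $[1/\kappa,2/\kappa)$. These features are local.

Fix admissible $q,a,\beta_\mu,\beta_w$, take $\pi=1/4$, and let $C_0$ be a sufficiently large constant. Let $\mathcal P_n$ be the set of models with $\boldsymbol\varepsilon\perp\boldsymbol\nu$ that satisfy Assumptions 1, 2 and 4 with these features.

**Theorem 3.** There is $c>0$ such that the following hold for large $n$.

(a) Every estimator $\bar\tau$ satisfies
$$\sup_{P\in\mathcal P_n}P\big(|\bar\tau-\tau|\ge c(n^{-1/2}+n^{-\varrho})\big)\ge1/4.$$

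(b) If $\beta_\mu\beta_w\le1/4$, all estimators $\bar p,\bar\mu$ of the vectors $p_t,\mu_t$ at $t=1$ satisfy
$$\sup_{P\in\mathcal P_n}P\left(\frac{|\bar p-p_t|^2}n\cdot\frac{|\bar\mu-\mu_t|^2}n\ge\frac cn\right)\ge1/2.$$

Part (a) matches Corollary 1(b) up to logarithms and rules out uniform root-$n$ consistency when $\beta<1/2+1/(4a)$.

Part (b) says that no first stage satisfies LL's product-rate condition uniformly over $\mathcal P_n$ unless $\beta_\mu\beta_w>1/4$. That inequality implies $\beta>1$, while $1/2+1/(4a)<1$. So on $\mathcal P_n$, for every admissible $a$, Corollary 1(a) covers a strictly larger set of exponents than any theorem that assumes the product rate.

## 5 Constructing Features

### 5.1 Arbitrary Designs

The leverage bound can be enforced without restricting $(\mathbf X,\mathbf A)$, at the price of capping each exponent at $1/2$. The construction repeatedly removes outliers, in the spirit of Dunagan and Vempala (2004).

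**Proposition 1.** Let Assumption 1 hold. Suppose that for every $k\le m$ there are known $\psi_i\in\mathbb R^k$ and unknown $\vartheta_\mu,\vartheta_w\in\mathbb R^k$, all of norm at most $n^{C_0}$, such that
$$\max_i|h_i-\psi_i'\vartheta_h|\lesssim k^{-\beta_h},\qquad h\in\{\mu,w\}.$$
Then Assumption 4 holds with exponents $\min\{\beta_h,1/2\}$ and a larger $C_0$.

**Example 2 (Linear-in-Means).** Let $W_i\in[0,1]^d$ be known functions of $(i,\mathbf X,\mathbf A)$ and $\tilde{\mathbf A}$ the row-normalized adjacency matrix. Let $T_i=D_i=\mathbf 1\{\nu_i\le p(W_i)\}$ with $\nu_i$ uniform, and
$$\mathbf Y=\lambda\tilde{\mathbf A}\mathbf Y+f(\mathbf W)+\vartheta\mathbf D+\boldsymbol\varepsilon,\qquad0<|\lambda|<1.$$
Suppose all shocks are independent, $E\varepsilon_i=0$, Assumption 1 holds with $\mathcal M=\{1,\dots,n\}$, and $f,p$ are Hölder of order $s$. With $G=\sum_{l\ge0}\lambda^l\tilde{\mathbf A}^l$,
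$$\mu_t(i)=\sum_jG_{ij}\big(f(W_j)+\vartheta p(W_j)\big)+\vartheta G_{ii}\big(t-p(W_i)\big),$$
which depends on the whole component of $i$.

For a spline basis $\{B_r\}$, take the features $(\tilde{\mathbf A}^lB_r(\mathbf W))_i$ and $(\tilde{\mathbf A}^l)_{ii}B_r(W_i)$ for $0\le l\le J$. They satisfy Proposition 1 with $\beta_h=s/d$. If $V_n(r)\lesssim\Delta^r$, Example 1 gives $a=\log(1/|\lambda|)/(2\log\Delta)$. Provided $a\ge q/(2q-4)$ and the variance is nondegenerate, asymptotic normality holds for any configuration of the $W_i$ once
$$s>d\left(\frac14+\frac1{8a}\right).$$

### 5.2 Graph Neural Networks

When dependence decays quickly, features and initial values can be learned from the same network. For instance, $\phi_i$ may be the last hidden layers of trained GNNs, orthonormalized, and $\tilde\mu,\tilde w$ their predictions. Assumption 3(b) then concerns only the part of the GNN errors that the features cannot explain.

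Suppose $\delta_n(s_n)=O(n^{-C})$ for every $C$. Partition $\mathcal M$ into groups of size at least $n/K_n$, and give each group a training set $\mathcal T\subset\mathcal M$ at distance more than $2s_n$ from it. Obtain the group's features and initial values by applying any measurable algorithm to $(\mathbf X,\mathbf A)$ and $(Z_j+e_j/n)_{j\in\mathcal T}$. Here the $e_j$ are independent standard normal vectors, added so that the algorithm need not be continuous.

**Corollary 2.** In this setting, let Assumptions 1 and 2 hold and $\liminf\sigma_n^2>0$. Suppose that, with probability tending to one, Assumption 3 holds on every group with nonrandom $\kappa,\epsilon_\mu,\epsilon_w$ satisfying (4). Then the conclusion of Theorem 1(b) holds for the size-weighted average of the group estimators.

Such groups exist for large enough $C_0$ if $V_n(2s_n)\lesssim1$, as happens with exponential decay, polynomial growth and $s_n=J$. Indeed, a graph of maximum degree less than $V$ has a proper $V$-coloring whose class sizes differ by at most one (Hajnal and Szemerédi, 1970). Apply this to the graph joining units of $\mathcal M$ within distance $2s_n$, halve each class, and let each half train the other.

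## 6 Conclusion

Under decaying interference and linear approximability, root-$n$ inference does not require the product-rate condition. The relevant comparison is between $\beta_\mu+\beta_w$ and $1/2+1/(4a)$. We have not settled the case of equality or adaptation to unknown exponents. Our logarithmic tuning factors are chosen for the proofs and would need calibration in finite samples.

## Appendix A Supporting Lemmas

We use three published inequalities.

**(F)** (Tropp, 2011, Theorem 1.2.) Consider symmetric $k\times k$ martingale differences of norm at most $R$ whose predictable quadratic variation has norm at most $\sigma^2$. Their sum has norm at least $x$ with probability at most $2k\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.

**(R)** (Rio, 2009, Theorem 2.1.) Martingale differences satisfy $\|\sum_jd_j\|_s^2\le(s-1)\sum_j\|d_j\|_s^2$ for $s\ge2$.

**(CS)** (Chen and Shao, 2004, Theorem 2.7.) Suppose $m$ centered variables have a dependency graph of degree at most $D$, where $D\ge1$, and $L^s$ norms at most $\theta$, where $2<s\le3$. If their sum has variance one, its Kolmogorov distance from $N(0,1)$ is at most $75D^{5(s-1)}m\theta^s$.

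We maintain the assumptions of Theorem 1(a), although Lemma A.2 uses only Assumptions 1 and 2. Let $\bar\rho=(2J+1)\rho$, so that $J\kappa\le\rho\le2J\kappa$ and $\bar\rho v\le6/J$. By (2), every fold satisfies
$$\rho^{-1}\sum_{j\in S_l}(\phi_j'x)^2\le2|x|^2,\qquad\Big|\rho^{-1}\sum_{j\in S_l}\phi_jg_j\Big|^2\le2\rho^{-1}\sum_{j\in S_l}g_j^2,\qquad\rho^{-1}|S_l|\le m\tag{5}$$
for all vectors $x$ and numbers $g_j$.

**Lemma A.1.** Condition (2) holds on the first attempt with probability $1-o(n^{-2})$. Moreover, $P_S(i\in S_0)\ge\rho/2$, and $P_S(U\subset S)\le2\bar\rho^{|U|}$ for every $U\subset\mathcal M$.

*Proof.* For $u\in\mathcal M$, let $\Gamma_u=\sum_{j\in\mathcal M\cap\mathcal N(u,2b)}\phi_j\phi_j'$. Then $\|\Gamma_u\|\le v\kappa=J^{-3}$, and $E\Gamma_u\preceq(v/m)I$ for uniform $u$. The sum of $\Gamma_u$ over all draws has mean at most $(6/J)I$. By (F), it is at most $I/4$ except with probability $2ke^{-cJ}$.

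On this event, each draw $j$ contributes a matrix $\rho^{-1}\mathbf 1\{\text{retained}\}\phi_j\phi_j'$ whose conditional mean given earlier draws lies between $3I/(4L)$ and $I/L$. These matrices always have norm at most $1/J$, and their predictable variation over a batch is at most $I/J$. Applying (F) with $x=1/4$ to each batch proves the first claim.

Before conditioning on (2),
$$P(i\in S_0)\ge m^{-1}\sum_{r<L}(1-v/m)^r\ge\rho(1-\rho v).$$
A union bound over the positions of the draws gives $P(U\subset S)\le\bar\rho^{|U|}$. Conditioning yields the stated bounds because $\rho\ge1/n$. ∎

For an index $\alpha=(j,c)$, write $\xi_\alpha=Z_\alpha-EZ_\alpha$ and $\xi_\alpha^s=Z^s_\alpha-EZ_\alpha$. Call a set of indices *$s$-separated* if any two of its members have units more than $2s$ apart.

**Lemma A.2.** There is $\bar K=CK_n\ge1$ such that the following hold for nonrandom coefficients.

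(a) For any $s\ge0$ and $r\ge1$, with sums over $s$-separated sets $U$ of size $r$,
$$\Big\|\sum_Uc_U\prod_{\alpha\in U}\xi^s_\alpha\Big\|_2\le\bar K^r\Big(\sum_Uc_U^2\Big)^{1/2}.$$

(b) $\|\sum_\alpha c_\alpha\xi_\alpha\|_2\le\bar K|c|$, and $\|\sum_\alpha c_\alpha(\xi_\alpha-\xi_\alpha^{r_n(u)})\|_2\le\bar Ku^{1/2-a}|c|$ for $u\ge1$.

*Proof.* (a) Let $s_l=\min\{s,r_n(2^l)\}$. Write $\xi_\alpha^s=\sum_{l\ge0}\Delta_{\alpha,l}$, where $\Delta_{\alpha,0}=\xi_\alpha^{s_0}$ and $\Delta_{\alpha,l}=\xi_\alpha^{s_l}-\xi_\alpha^{s_{l-1}}$. Each increment is centered, is $\mathcal F_{j,s_l}$-measurable, and has $L^2$ norm at most $CK_n2^{-al}$.

Rewrite the sum over ordered tuples $(\alpha_1,\dots,\alpha_r)$ with coefficients $c_U/r!$, and fix levels $l_1,\dots,l_r$. Expand each product $\prod_e\Delta_{\alpha_e,l_e}$ into its orthogonal Hoeffding components, which are indexed by sets $W$ of units. The balls $\mathcal N(j_e,s_{l_e})$ are disjoint and the factors are centered. Hence the $W$-component vanishes unless these balls cover $W$ and each of them meets $W$.

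For a given $W$, at most $r!\prod_e2^{l_e+1}$ tuples have this property. To see this, take the smallest element of $W$ not yet covered. Specify which unused position $e$ covers it, the center $j_e$ (at most $2^{l_e}$ choices), and the coordinate (two choices). After $r$ steps the tuple is determined.

Apply Cauchy–Schwarz within each component and sum over $W$. The squared norm at these levels is at most
$$r!\prod_e2^{l_e+1}\cdot r!\sum_U\Big(\frac{c_U}{r!}\Big)^2\prod_e(CK_n2^{-al_e})^2.$$
Take square roots and sum over levels, using $a>1/2$.

(b) Assumption 2 implies $\delta_n(n)=0$, so the first claim is (a) with $r=1$ and $s=n$. For the second, use the same argument with the increments between radii $r_n(2^{l-1}u)$ and $r_n(2^lu)$, $l\ge1$. Level $l$ contributes at most $CK_n(2^lu)^{1/2-a}|c|$. ∎

Let $\omega_i=\mathbf 1\{i\in S_0\}/P_S(i\in S_0)\le2/\rho$, and define
$$F_S=\sum_i\omega_i\big[\hat\mu_i+\hat w_i(Z_{i2}-Z_{i1}\hat\mu_i)-\mu_i-w_i(Z_{i2}-Z_{i1}\mu_i)\big].$$
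Then $E_SF_S/m$ is the difference between $\hat\theta_t$ and its oracle version. We regard $F_S$ as a polynomial in $\xi$. It is affine in the variables of each fold, so its monomials are indexed by $b$-separated sets with units in $S$. Let $F_S^0$, $F_S^1$ and $F_S^+$ be its parts of degree zero, one, and at least two.

To bound its coefficients, we evaluate it at artificial noise. Let $\Theta=16\bar K^2(2J+1)$, so that $\Theta\lesssim1$ and $\Theta\kappa\to0$. Let $E_*$ denote expectation when the $\xi_\alpha$ are replaced by independent symmetric variables with values $\pm\sqrt{\Theta\rho}$. Put
$$\mathcal E_h^2=1+\rho^{-1}\sum_{j\in S}(h_j-h_j^\circ)^2\lesssim m.$$

**Lemma A.3.** For every design satisfying (2),
$$|F_S^0|\lesssim\mathcal E_\mu\mathcal E_w,\qquad E_*(F_S^1)^2\lesssim\mathcal E_\mu^2+\mathcal E_w^2+\kappa\mathcal E_\mu^2\mathcal E_w^2,\qquad E_*(F_S^+)^2\lesssim\kappa m+\chi\kappa^2\mathcal E_\mu^2\mathcal E_w^2.$$

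*Proof. Step 1: the noiseless path.* Fix $h$. Sums over $j$ at step $l$ run over $S_l^h$. Let
$$P_l=I-\frac1{2\rho}\sum_jp_j\phi_j\phi_j'.$$
By (2), $\|P_l\|\le\lambda:=1-\pi/4$. Write the solution of (3) at $\xi=0$ as $\bar h_l=h^\circ+\Phi u_l$. Then $|u_0|\le C\sqrt m$ and
$$u_l=P_lu_{l-1}+\frac1{2\rho}\sum_j\phi_jp_j(h_j-h_j^\circ).$$
By (5), $|u_l|\le C(\lambda^l\sqrt m+\mathcal E_h)$.

For local features, choose $\Phi$ block diagonal, which does not change the estimator. The recursion then decouples over cells. In a cell $H$, applying (2) to its indicator gives $\rho^{-1}|S_l^h\cap H|\le2|H|$. The corresponding block of $u_l$ therefore has norm at most $C\sqrt{|H|}$. Hence $|\bar h_{l,j}|\le C+C\sqrt{\kappa|H|}\le C$.

In both cases,
$$\bar h_{l,j}^2\le C+2\chi(\phi_j'u_l)^2.\tag{6}$$

*Step 2: fluctuations.* Write $\hat h_l=\bar h_l+\Phi x_l$, and let $x_l^+$ be the part of $x_l$ of degree at least two. Then $x_0=0$ and
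$$x_l=P_lx_{l-1}+\frac1{2\rho}\sum_j\phi_j\big(\mathbf 1\{h=\mu\}\xi_{j2}-\xi_{j1}\hat h_{l-1,j}\big),\qquad x_l^+=P_lx_{l-1}^+-\frac1{2\rho}\sum_j\phi_j\xi_{j1}\phi_j'x_{l-1}.$$
Under $E_*$ both are centered, with covariance matrices satisfying
$$\Sigma_l\preceq P_l\Sigma_{l-1}P_l+\frac\Theta{4\rho}\sum_j\phi_j\phi_j'\big(1+\bar h_{l-1,j}^2+\phi_j'\Sigma_{l-1}\phi_j\big),$$
$$\Sigma_l^+=P_l\Sigma_{l-1}^+P_l+\frac\Theta{4\rho}\sum_j\phi_j\phi_j'\,\phi_j'\Sigma_{l-1}\phi_j.$$

Say that $\Sigma$ has *type* $(y,z)$ if $\Sigma\preceq yI+B$ for some $B\succeq0$ with trace at most $z$. By (2) and (5), the map $\Sigma\mapsto\rho^{-1}\sum_j\phi_j\phi_j'\,\phi_j'\Sigma\phi_j$ sends type $(y,z)$ to type $(2\kappa y,2\kappa z)$. Since $\lambda^2+\Theta\kappa/2\le\lambda$ for large $n$, (6) shows that $\Sigma_l$ has type $(y_l,z_l)$, where $y_0=z_0=0$ and
$$y_l=\lambda y_{l-1}+C\Theta,\qquad z_l=\lambda z_{l-1}+C\chi\Theta\kappa|u_{l-1}|^2.$$
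Thus $y_l\lesssim1$ and $z_l\lesssim\chi\kappa(\lambda^lm+\mathcal E_h^2)$. Substitute this into the recursion for $\Sigma_l^+$ and use $J\lambda^Jm\to0$. Up to logarithmic factors,
$$\Sigma_J\text{ has type }(1,\chi\kappa\mathcal E_h^2),\qquad\Sigma_J^+\text{ has type }(\kappa,\chi\kappa^2\mathcal E_h^2).\tag{7}$$

*Step 3: the score.* Put $e^h=\bar h_J-h$ and $f^h=\Phi x_J^h$. Suppressing $i$, direct expansion gives $F_S=\Pi_0+\dots+\Pi_4$, where
$$\begin{aligned}
\Pi_0&=-\textstyle\sum\omega p\,e^\mu e^w,\\
\Pi_1&=\textstyle\sum\omega\,[e^w\xi_2-(we^\mu+\mu e^w+e^\mu e^w)\xi_1],\\
\Pi_2&=-\textstyle\sum\omega p\,(e^wf^\mu+e^\mu f^w),\\
\Pi_3&=\textstyle\sum\omega\,[f^w\xi_2-(\bar w_Jf^\mu+\bar\mu_Jf^w+f^\mu f^w)\xi_1],\\
\Pi_4&=-\textstyle\sum\omega p\,f^\mu f^w.
\end{aligned}$$
Here $\Pi_0$ is constant, $\Pi_1$ is linear, $\Pi_2$ has no constant term, and every monomial of $\Pi_3$ and $\Pi_4$ has degree at least two. Under $E_*$, the vectors $f^\mu$, $f^w$ and the noise on $S_0$ are independent.

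Write $\langle g\rangle=\rho^{-1}\sum_{i\in S_0}g_i$. Step 1 gives $\langle(e^h)^2\rangle\lesssim\mathcal E_h^2$. Also $\langle g\tilde g\rangle\le\rho\langle g\rangle\langle\tilde g\rangle$ for nonnegative $g,\tilde g$. Therefore $|\Pi_0|\lesssim\mathcal E_\mu\mathcal E_w$ and
$$E_*\Pi_1^2\lesssim\langle(e^\mu)^2+(e^w)^2+(e^\mu e^w)^2\rangle\lesssim\mathcal E_\mu^2+\mathcal E_w^2+\kappa\mathcal E_\mu^2\mathcal E_w^2.$$

The first half of $\Pi_2$ is $g'x_J^\mu$ for a nonrandom $g$ with $|g|\lesssim\mathcal E_w$, by (5). By (7), its second moment is $\lesssim\mathcal E_w^2(1+\chi\kappa\mathcal E_\mu^2)$. Distinct monomials are orthogonal under $E_*$, so its linear part obeys the same bound. Its remaining part obeys $\kappa$ times this bound, again by (7). The second half is symmetric.

By (5)–(7), there are $d_i^h\ge0$ with $\langle d^h\rangle\lesssim\chi\mathcal E_h^2$, $\bar h_{J,i}^2\lesssim1+d_i^h$ and $E_*(f_i^h)^2\lesssim\kappa(1+d_i^h)$. Hence
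$$E_*\Pi_3^2\lesssim\kappa\langle(1+d^\mu)(1+d^w)\rangle\lesssim\kappa m+\chi\kappa^2\mathcal E_\mu^2\mathcal E_w^2.$$

Finally, $B=\sum_i\omega_ip_i\phi_i\phi_i'$ has norm at most 4, so
$$E_*\Pi_4^2=\operatorname{tr}(B\Sigma_J^\mu B\Sigma_J^w)\lesssim k+\kappa(\mathcal E_\mu^2+\mathcal E_w^2)+\chi\kappa^2\mathcal E_\mu^2\mathcal E_w^2.$$
The lemma follows from $k\le\kappa m$ and $\mathcal E_h^2\lesssim m$. ∎

We now return to the actual data. Let $\zeta=\xi-\xi^b$, so that $\|\zeta_\alpha\|_2\lesssim\kappa^a$ and $|\zeta_{j1}|\le1$.

**Lemma A.4.** For every design satisfying (2),
$$E\big|F_S(\xi)-F_S(\xi^b)-\nabla F_S(\xi^b)'\zeta\big|\lesssim m\kappa^{a+1/2}.$$

*Proof.* A superscript $b$ denotes a quantity computed from $Z^b$. The vectors $Z_j^b$, $j\in S$, are independent. Set
$$q_\mu=q,\qquad q_w=\log n,\qquad\eta_\mu=\kappa^{1/2},\qquad\eta_w=\kappa^a.$$
For any random variable $V$, Hölder's inequality and $|\zeta_{j1}|\le1$ give
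$$\|\zeta_{j1}V\|_2\le\|\zeta_{j1}\|_2^{1-2/q_h}\|V\|_{q_h}\lesssim\eta_h\|V\|_{q_h}.\tag{8}$$
For $h=\mu$ this uses $a(1-2/q)\ge1/2$. For $h=w$ it uses $\kappa\ge1/n$.

*Step 1: moments.* For a random vector $x$, define the norm
$$N_h(x)=\sup\Big(\sum_r\|o_r'x\|_{q_h}^2\Big)^{1/2},$$
where the supremum is over finite nonrandom families with $\sum_ro_ro_r'\preceq I$. For nonrandom $B$ and $u$, we have $N_h(Bx)\le\|B\|N_h(x)$ and $N_h(u)=|u|$. By (2), $\rho^{-1}\sum_{j\in S_l}\|\phi_j'x\|_{q_h}^2\le2N_h(x)^2$.

Consider an update
$$x^{\rm new}=Bx+u+\rho^{-1}\sum_{j\in S_l}\phi_j(V_j+W_j\phi_j'x).$$
Suppose the pairs $(V_j,W_j)$ are centered, independent of each other and of $x$, and satisfy $\|V_j\|_{q_h}\le C$ and $|W_j|\le C$. Apply (R) to each linear functional of the last sum, and use $\sum_r(o_r'\phi_j)^2\le\kappa\le\rho/J$. This gives
$$N_h(x^{\rm new})\le\|B\|N_h(x)+|u|+C\sqrt{q_h/J}\,\big(\sqrt m+N_h(x)\big).\tag{9}$$

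The coefficients $\Phi'(\hat h_l^b-h^\circ)$ follow such updates with $B=P_l$ and $|u|\le C\sqrt m$. Since $q_h/J\to0$, their $N_h$ norms are at most $C\sqrt m$. One more application of (9), on $S_0$ with $\|B\|\le4$, gives the same bound for
$$g^h=\sum_i\omega_i\phi_i\big(R_i^{h,b}-Z_{i1}^b\hat h_i^b\big).$$

Let $h^\dagger$ be the other nuisance function, and define
$$\hat P_l^h=I-\frac1{2\rho}\sum_{j\in S_l^h}Z_{j1}\phi_j\phi_j',\qquad g_l^h=\hat P_{l+1}^{h^\dagger,b}\cdots\hat P_J^{h^\dagger,b}g^h.$$
Each multiplication uses a fresh fold and is an update with $\|B\|\le\lambda$ and $u=0$. Therefore $N_h(g_l^h)\le C\sqrt m$. By (8), on every fold $S_r$ and for every $l$,
$$\rho^{-1}\sum_{j\in S_r}\Big(\|\zeta_{j2}\|_2^2+\|\zeta_{j1}\hat h_{l,j}^b\|_2^2+\|\zeta_{j1}\phi_j'g_l^h\|_2^2\Big)\lesssim m\eta_h^2.\tag{10}$$

*Step 2: expansion.* Write $\hat h_l-\hat h_l^b=\Phi d_l^h$. Then $d_0^h=0$ and
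$$d_l^h=\hat P_l^hd_{l-1}^h+s_l^h,\qquad s_l^h=\frac1{2\rho}\sum_{j\in S_l^h}\phi_j\big(\mathbf 1\{h=\mu\}\zeta_{j2}-\zeta_{j1}\hat h_{l-1,j}^b\big).$$
By (2), $\|\hat P_l^h\|\le1$. Thus (5) and (10) give
$$E|d_l^h|^2\lesssim m\eta_h^2.\tag{11}$$

Let $\Delta^h=\Phi d_J^h$. Apart from terms linear in $\zeta$, the difference $F_S(\xi)-F_S(\xi^b)$ equals
$$(g^w)'d_J^\mu+(g^\mu)'d_J^w+\sum_i\omega_i\big[\Delta_i^w(\zeta_{i2}-\zeta_{i1}\hat\mu_i^b)-\zeta_{i1}\hat w_i^b\Delta_i^\mu-Z_{i1}\Delta_i^w\Delta_i^\mu\big].$$
Every monomial in the last sum has degree at least two in $\zeta$. By Cauchy–Schwarz, (5), (10) and (11), the sum has $L^1$ norm $\lesssim m\eta_\mu\eta_w$.

For the first two terms, unroll the recursion for $d^h$ around the matrices $\hat P_l^{h,b}$:
$$(g^{h^\dagger})'d_J^h=\sum_l(g_l^{h^\dagger})'s_l^h-\sum_l\frac1{2\rho}\sum_{j\in S_l^h}(\phi_j'g_l^{h^\dagger})\,\zeta_{j1}\,\phi_j'd_{l-1}^h.$$
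The first sum is linear in $\zeta$. The second has only monomials of degree at least two, and its $L^1$ norm is $\lesssim m\eta_\mu\eta_w$ by the same inequalities. Since $\eta_\mu\eta_w=\kappa^{a+1/2}$, the lemma follows. ∎

## Appendix B Proofs of Main Results

### B.1 Theorem 1 and Corollary 1

*Part (a).* We may assume $m^{-1/2}\le\epsilon_h\le C$, since this changes the claimed bound only within the meaning of $\lesssim$. Lemma A.1, applied to sets of one and two units, gives
$$E_S\mathcal E_h^2\lesssim m\epsilon_h^2,\qquad E_S[\mathcal E_\mu^2\mathcal E_w^2]\lesssim m^2\epsilon_\mu^2\epsilon_w^2+m\epsilon_\mu^2/\kappa.\tag{12}$$

Let $F=E_SF_S=F^0+F^1+F^+$. Its coefficients are $c_U=E_Sc_U^S$, where $c_U^S$ are those of $F_S$. Because $c_U^S=0$ unless the units of $U$ lie in $S$, Cauchy–Schwarz and Lemma A.1 yield
$$(4\bar K)^{2|U|}c_U^2\le2(\Theta\rho)^{|U|}E_S(c_U^S)^2.$$
Let $\Lambda_1^2$ and $\Lambda_+^2$ be the sums of the left side over $|U|=1$ and $|U|\ge2$. The corresponding sums of the right side are $2E_SE_*(F_S^1)^2$ and $2E_SE_*(F_S^+)^2$. Lemma A.3 and (12) imply
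$$|F^0|\lesssim m\epsilon_\mu\epsilon_w,\qquad\Lambda_1\lesssim\sqrt m(\epsilon_\mu+\epsilon_w)+m\epsilon_\mu\epsilon_w,\qquad\Lambda_+\lesssim\sqrt{\kappa m}+\chi\kappa m\epsilon_\mu\epsilon_w.\tag{13}$$

Lemma A.2(b) gives $\|F^1(\xi)\|_2\le\Lambda_1$. Next, consider any polynomial in $\xi^b$ with no constant term and coefficients $\tilde c_U$ on $b$-separated sets. By Lemma A.2(a) and Cauchy–Schwarz over degrees, its second moment is at most $\sum_U(2\bar K)^{2|U|}\tilde c_U^2$. Applying this to $F^+$ and its partial derivatives,
$$\|F^+(\xi^b)\|_2\le\Lambda_+,\qquad\sum_\alpha\|\partial_\alpha F^+(\xi^b)\|_2^2\le\sum_{|U|\ge2}|U|(2\bar K)^{2|U|-2}c_U^2\le\Lambda_+^2.$$
In particular $E|\nabla F^+(\xi^b)'\zeta|\lesssim\sqrt m\,\kappa^a\Lambda_+$.

The polynomials $F$ and $F^+$ differ by an affine function, so they have the same first-order Taylor remainder. Lemma A.4, averaged over designs, bounds it. Altogether,
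$$E|F(\xi)|\lesssim|F^0|+\Lambda_1+(1+\sqrt m\,\kappa^a)\Lambda_++m\kappa^{a+1/2}.$$
Substitute (13), divide by $m$, and add the bounds for $t$ and $t'$.

*Part (b).* By (a) and (4), $\sqrt m(\hat\tau-\tau^*)\to_p0$. Let $\bar\varphi_i=E[\varphi_i\mid\mathcal F_{i,r_n(u_n)}]$. Each $\varphi_i$ is a linear combination, with bounded coefficients, of the $\xi_{ic}$ for $t$ and $t'$. Lemma A.2(b) therefore gives
$$\Big\|m^{-1/2}\sum_i(\varphi_i-\bar\varphi_i)\Big\|_2\lesssim u_n^{1/2-a},\tag{14}$$
which vanishes faster than any power of $\log n$. The $\bar\varphi_i$ have bounded $q$th moments and a dependency graph of degree at most $u_n=n^{o(1)}$. Their normalized sum has variance bounded away from zero by (14). Apply (CS) with $s=\min\{q,3\}$, and then Slutsky's theorem.

*Corollary 1.* The stated $\kappa$ gives $\epsilon_\mu\epsilon_w+\kappa^{a+1/2}\lesssim n^{-\varrho}$, and each $\epsilon_h$ decays polynomially. Since $\varrho>1/2$ is equivalent to $\beta>1/2+1/(4a)$, Theorem 1(b) gives (a). For (b), use Theorem 1(a) with $\chi=0$ and the bound $E|\tau^*-\tau|\lesssim n^{-1/2}$ from Lemma A.2(b). ∎

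### B.2 Theorem 2

Applied entrywise, Lemma A.2(b) bounds the expected squared Frobenius norm of $\hat G-E\hat G$ by $\bar K^2\sum_i|\phi_i|^4\le\bar K^2m\kappa^2\to0$. Since $E\hat G\succeq\pi I$, we have $\|\hat G^{-1}\|\le2/\pi$ with probability tending to one. Before clipping,
$$\check h-h^\circ=\Phi\hat G^{-1}\sum_i\phi_i\big[(R_i^h-Z_{i1}h_i)+Z_{i1}(h_i-h_i^\circ)\big].$$
The first term in brackets is centered. By Lemma A.2(b), $|\check h-h|=O_p(\bar K\sqrt k+\sqrt m\,\epsilon_h)$, and clipping does not increase this error. Hölder's inequality, the clipping bound and $q>2$ then give $m^{-1}|\check\varphi-\varphi|^2=O_p(n^{-c})$ for some $c>0$.

Let $s=r_n(u_n)$ and $H_{ij}=\mathbf 1\{\ell(i,j)\le2s\}$. Since $\|H\|\le u_n=n^{o(1)}$, we have $\hat\sigma^2=\varphi'H\varphi/m+o_p(1)$. By Lemma A.2, each entry of $H(\varphi+\bar\varphi)$ has $L^2$ norm $\lesssim\sqrt{u_n}$. Hence
$$m^{-1}E|\varphi'H\varphi-\bar\varphi'H\bar\varphi|=m^{-1}E|(\varphi-\bar\varphi)'H(\varphi+\bar\varphi)|\lesssim u_n^{1/2-a}.$$
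The mean of $\bar\varphi'H\bar\varphi/m$ is $\operatorname{Var}(m^{-1/2}\sum_i\bar\varphi_i)$. This equals $\sigma_n^2+o(1)$ by (14) and $\sigma_n\lesssim1$.

It remains to show concentration. Let $r=\min\{q/2,2\}>1$. The summands $\bar\varphi_i(H\bar\varphi)_i$ are $\mathcal F_{i,3s}$-measurable with $L^r$ norm at most $Cu_n$. Because $V_n(6s)\le u_n^3$, greedy coloring splits them into at most $u_n^3$ classes of independent variables. Independent centered variables satisfy $E|\sum V_i|^r\le2\sum E|V_i|^r$ (von Bahr and Esseen, 1965). The centered average therefore has $L^r$ norm at most $Cu_n^4m^{1/r-1}\to0$. ∎

### B.3 Theorem 3

*Part (a).* For the term $n^{-1/2}$, take independent fair-coin treatments and $Y_i=\vartheta D_i+e_i$ with independent standard normal $e_i$. The models $\vartheta=0$ and $\vartheta=n^{-1/2}$ have Kullback–Leibler divergence $1/4$, and Pinsker's inequality gives the claim.

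For the term $n^{-\varrho}$, split the ring into $k$ dyadic blocks of length $N=n/k$, where $k$ is a power of two within a factor of two of $n^{(a+1/2)/(\beta+a+1/2)}$. Put $u=k^{-\beta_w}/4$ and $z=k^{-\beta_\mu}$. Up to constant factors,
$$uz\asymp n^{-\varrho}\asymp N^{-a-1/2}.$$
We construct two priors that induce the same distribution of the data. The first has $\tau=0$, and the second has $\tau\ge cuz$ with probability tending to one. Parameters and shocks are independent across blocks, so we describe one block.

Let $\psi_i=1$ on the first half of the block and $\psi_i=-1$ on the second. Given a parameter $x$, let $B_i=\mathbf 1\{\nu_i\le x\}$ with $\nu_i$ uniform, and let $M=\sum_iB_i$. Set $D_i=B_i$ if $\psi_i=1$ and $D_i=1-B_i$ otherwise. Outcomes are
$$Y_i=D_i\psi_iG+e_i.$$
Here $G$ may depend on the parameters, on $M$, and on an independent uniform shock that is part of $\varepsilon$ for the first unit of the block. Since $M$ is a function of $\mathbf D$, this is a model of the form in §2, with $\boldsymbol\varepsilon\perp\boldsymbol\nu$.

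At fixed parameters, let $\bar G(M)=E[G\mid M]$ and let $M'$ be binomial$(N-1,x)$. Then $\mu_0=0$, while $\mu_1(i)$ equals $E\bar G(M'+1)$ on the first half and $-E\bar G(M')$ on the second. The block's average effect is
$$\tfrac12E[\bar G(M'+1)-\bar G(M')].\tag{15}$$

We claim that the model lies in $\mathcal P_n$ for large $n$ if, in every block,
$$|x-\tfrac12|\le u,\qquad|G|\le1,\qquad|\mu_1(i)|\le Cz\log n,\qquad\operatorname{Var}(G)^{1/2}\le CN^{-a}\log n.\tag{16}$$
Assumption 1 is immediate. For Assumption 2, $\delta_n(r_n(v))$ is zero when $v\ge4N$ and is always at most the largest standard deviation of $G$. For Assumption 4, the nuisance functions are constant on half-blocks, so the approximation error is zero when there are at least $2k$ cells. With fewer cells, $\kappa n\le2k$ and the error is at most $Ck^{-\beta_h}\log n$.

*Case 1: $u\sqrt N>1$.* Let $\gamma=1+u^{-2}\log n\le1+N\log n$. Under both priors, draw $x$ from Beta$(\gamma,\gamma)$. Its density is at most $C\sqrt\gamma\exp\{-4(\gamma-1)(x-1/2)^2\}$. So $|x-1/2|\le u$ in all blocks with probability tending to one.

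Under the second prior, set
$$G=uz\,[M+\gamma-(N+2\gamma)x].$$
Under the first, replace $x$ in this formula by a draw $x'$ from Beta$(\gamma+M,\gamma+N-M)$, generated from the uniform shock. This is the posterior of $x$ given the treatments. Hence $(\mathbf D,G)$, and therefore the data, has the same marginal law under the two priors.

Under both, $|G|\le uz(N+2\gamma)\lesssim N^{1/2-a}$, which tends to zero. Under the first prior, $\bar G=0$ and $\operatorname{Var}(G)\le(uz)^2(N+2\gamma)/4$. Under the second, $\operatorname{Var}(G)\le(uz)^2N/4$ and, when $|x-1/2|\le u$, $|\mu_1(i)|\le uz(1+2\gamma u)\le Cz\log n$. Thus (16) holds with prior probability tending to one. By (15), $\tau=0$ under the first prior and $\tau=uz/2$ under the second.

*Case 2: $u\sqrt N\le1$.* Under both priors, $x=1/2+\varsigma u$ for a uniform sign $\varsigma$. For $|\lambda|\le1$, consider the density $f_\lambda(y)=1/2+\lambda y/4$ on $[-1,1]$, with quantile function $Q(o,\lambda)$. Implicit differentiation gives
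$$\partial_\lambda Q=\frac{1-Q^2}{8f_\lambda(Q)}\in[0,\tfrac12].$$
If $o\in[1/4,3/4]$, then $|Q|\le2/3$, so $\partial_\lambda Q\ge5/54$. The posterior mean of $\varsigma$ given the treatments is
$$\lambda(M)=\tanh\{\iota(M-N/2)\},\qquad\iota=\log\frac{1+2u}{1-2u}\in[4u,5u].$$

Under the first prior, draw a parameter $y$ from $f_\varsigma$ and set $G=zy$. Under the second, draw a uniform parameter $o$ independently of $\varsigma$ and set $G=zQ(o,\lambda(M))$. In both cases, $G/z$ has marginal density $f_{\lambda(M)}$ given the treatments. The laws of the data again coincide.

At either value of $\varsigma$,
$$\|\iota(M-N/2)\|_2\le C(u\sqrt N+u^2N)\le Cu\sqrt N\le C.\tag{17}$$
Hence $\operatorname{Var}(G)^{1/2}\le Czu\sqrt N\le CN^{-a}$. Since also $|G|\le z$, (16) holds.

The first prior has $\tau=0$ by (15). Under the second, (15) is always nonnegative. By (17) and Markov's inequality, $|\iota(M'-N/2)|\le C$ with probability at least $1/2$, and on this event $\lambda(M'+1)-\lambda(M')\ge cu$. So (15) is at least $cuz$ whenever $o\in[1/4,3/4]$. With probability tending to one, this holds in at least a third of the blocks.

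In either case, let $c$ be such that $\tau\ge cuz$ with probability tending to one under the second prior. The event $\{\bar\tau>cuz/2\}$ has the same probability under the two priors. Under one of them, therefore, $|\bar\tau-\tau|\ge cuz/2$ with probability at least $1/2-o(1)$. Both priors put mass $1-o(1)$ on $\mathcal P_n$, which proves (a).

*Part (b).* This is the standard argument of Tsybakov (2009, Chapter 2). Let $k_h$ be a power of two of order $n^{1/(2\beta_h+1)}$. For a sign vector $\varsigma^h$ of length $k_h$, let $g_i^h=c_1k_h^{-\beta_h}\varsigma_r^h\psi_i$ on the $r$th of $k_h$ blocks, with $\psi_i$ defined as above for these blocks. Take independent treatments with probabilities $1/2+g_i^w$ and outcomes $Y_i=D_ig_i^\mu+e_i$. For small $c_1$, these models lie in $\mathcal P_n$.

By the Varshamov–Gilbert bound, there are at least $2^{k_h/8}$ sign vectors at pairwise Hamming distance at least $k_h/8$. Draw $\varsigma^\mu$ and $\varsigma^w$ independently and uniformly from such sets. With one vector fixed, the Kullback–Leibler divergence between any two values of the other is at most $Cc_1^2nk_h^{-2\beta_h}\le Cc_1^2k_h$.

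For small $c_1$, Fano's inequality shows that each mean-square error is at least $cn^{-2\beta_h/(2\beta_h+1)}$ with probability at least $3/4$ under this prior. Both bounds then hold with probability at least $1/2$. The two exponents $2\beta_h/(2\beta_h+1)$ sum to at most one exactly when $\beta_\mu\beta_w\le1/4$. ∎

### B.4 Proposition 1

We may assume the approximants $\psi_i'\vartheta_h$ are uniformly bounded, by taking $\vartheta_h=0$ whenever that gives a smaller maximal error.

Fix $k$ and $H\subset\mathcal M$. Let $\lambda=n^{-2C_0-2}$ and $G_H=\lambda I+\sum_{i\in H}\psi_i\psi_i'$. While some $i\in H$ has $\psi_i'G_H^{-1}\psi_i>\kappa/2$, delete it and update $G_H$. Each deletion multiplies $\det G_H$ by at most $1-\kappa/2$. The determinant stays between $\lambda^k$ and $(\lambda+n^{2C_0+1})^k$, so there are at most $C_1k\log n/\kappa$ deletions, for a constant $C_1\ge1$.

On the surviving units, take as features the left singular vectors of $(\psi_i')_{i\in H}$ with squared singular value at least $\lambda$. Their leverage is at most $2\psi_i'G_H^{-1}\psi_i\le\kappa$. Projecting an approximant on their span changes it by at most $\sqrt\lambda\,|\vartheta_h|\le1/n$ in Euclidean norm.

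Apply this procedure first to $\mathcal M$ and then repeatedly to the deleted units, using
$$k_r=\lfloor2^{-r-1}\kappa m/(C_1\log n)\rfloor$$
at stage $r\ge0$. By induction, at most $2^{-r}m$ units enter stage $r$. Stop when $k_r=0$. The remaining $\lesssim1/\kappa$ units receive zero features and zero approximants.

Features from different stages have disjoint supports, so together they are orthonormal with leverage at most $\kappa$. Their mean-square approximation error is
$$\lesssim\sum_{r:\,k_r\ge1}2^{-r}(2^{-r}\kappa m)^{-2\beta_h}+(\kappa m)^{-1}\lesssim(\kappa m)^{-2\min\{\beta_h,1/2\}}.\qquad∎$$

### B.5 Corollary 2

Fix a group and let $Z$ denote its data. Let $Z'$ be the same data recomputed after replacing all shocks within distance $s_n$ of $\mathcal T$ by independent copies. Then $Z'$ has the law of $Z$ and is independent of $(Z_j^{s_n})_{j\in\mathcal T}$. Also $\|Z_{ic}-Z'_{ic}\|_2\le2\delta_n(s_n)$, because no shock in $\mathcal N(i,s_n)$ is replaced.

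Given all shocks and copies, the laws of $(Z_j+e_j/n)_{j\in\mathcal T}$ and $(Z_j^{s_n}+e_j/n)_{j\in\mathcal T}$ are within $n|Z_{\mathcal T}-Z_{\mathcal T}^{s_n}|$ in total variation. By coupling, we may replace the first input by the second, except on an event whose probability is smaller than any power of $n^{-1}$. The features and initial values are then independent of $Z'$. On the event that they satisfy Assumption 3, Theorem 1(a) applies conditionally to the estimator computed from $Z'$.

On the same event, the update matrices in (3) have norm at most one. Consequently, replacing $Z'$ by $Z$ changes the estimator and its oracle version by at most $n^C(1+|Z|+|Z'|)|Z-Z'|$. The expectation of this bound is smaller than any power of $n^{-1}$.

There are at most $K_n$ groups. By (4), Markov's inequality and a union bound, every group estimator is simultaneously within $o_p(n^{-1/2})$ of its oracle version. The size-weighted average of these oracle versions is $\tau^*$, whose asymptotic normality was shown in §B.1. ∎

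## References

Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32.

Chernozhukov, V., W. K. Newey, V. Quintas-Martínez and V. Syrgkanis (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Emmenegger, C., M.-L. Spohn, T. Elmer and P. Bühlmann (2025). Treatment effect estimation with observational network data using machine learning. *Journal of Causal Inference* 13.

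Hajnal, A. and E. Szemerédi (1970). Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II*.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. *Journal of Econometrics* 222.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Leung, M. P. and P. Loupos (2024). Graph neural networks for causal inference under network confounding. arXiv:2211.07823, March 2024 version.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman (2024). Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175.

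McGrath, S. and R. Mukherjee (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.

Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Shalizi, C. R. and A. C. Thomas (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40.

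Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability* 16.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36.

Wang, Y., C. Gu and T. Otsu (2024). Graph neural networks: Theory for estimation with application on network heterogeneity. arXiv:2401.16275.

Wu, P. and Z. Xiao (2026). Causal mediation analysis for network data with graph neural network. arXiv:2608.13274.

Yu, H., A. Zhao and H. Liu (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
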